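# Stability of Relay Assisted Multiple Access with MPR Capabilities, Many Identical Relays and Bursty Symmetric Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a slotted random access network in which $N$ users reach a destination with the help of $M$ statistically identical half-duplex relays. All nodes share one channel, and the receivers have multi-packet reception (MPR) capabilities. For saturated users with arbitrary parameters, we give an explicit stability condition for every $M$. For bursty users we give recursive stability conditions in two cases: two arbitrary users, and any number of symmetric users with arbitrary arrival rates. All these conditions are necessary and sufficient apart from cases of equality. For symmetric users with a common arrival rate, the maximum stable throughput equals the saturated throughput, provided that the saturated stability condition holds and the SINR threshold of the relays is at most that of the destination. This throughput has a closed form for one relay, and also for any number of relays on the collision channel.

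**Keywords:** Relay, MPR, Multiple Access, Stability, Interacting Queues

## 1. Introduction

This work extends the analysis of relay assisted random access by Pappas, Ephremides and Traganitis [1]. Their network has saturated users, one half-duplex relay and MPR receivers. They showed that the relay queue is stable when $\lambda_1<\mu$, where $\lambda_1$ and $\mu$ are its arrival and service rates while it is non-empty, and they computed the throughput and the average queue size. They left multiple relays and non-saturated users for future work. Here we treat both extensions together.

A full-duplex relay with saturated users was analyzed in [2]. For two relays, Papadimitriou et al. [3] obtained stability conditions and throughput bounds on the collision channel. They regarded the MPR case as intractable and studied it by simulation. Dimitriou and Pappas [4] analyzed two adaptive relays with MPR, in a model where the saturated users and the relays transmit on different channels. With bursty traffic on the collision channel, the stability region is known for one user and one relay [5]. For two users and one relay, [6] gives inner and outer bounds and proposes $N$ users and MPR as extensions.

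Without relays, the stability of buffered ALOHA is studied through dominant systems [7]. Szpankowski [8] obtained recursive exact conditions for any number of users, Luo and Ephremides [9] ordered the queues by their stability, and Borst et al. [10] extended the recursion to general coupled service rates. These exact results use monotonicity: a backlog at one node never helps another node. Relay networks lack this property. Section 4 gives a network that is unstable with four users and becomes stable when a fifth is added.

We keep the Rayleigh fading model of [1] and allow any number of statistically identical relays. We obtain the following results.

1. With arbitrary saturated users, the network is stable if $\lambda_1<\mu$ and transient if $\lambda_1>\mu$, where the two rates are now computed with all relays non-empty (Theorem 1).
2. With bursty users, stability is decided by a finite recursion unless an equality occurs. This holds for two arbitrary users (Theorem 2) and for $N$ symmetric users with arbitrary arrival rates (Theorem 3). As in [8], the recursion involves stationary averages of smaller systems.
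3. Suppose that the users are symmetric, that $\lambda_1<\mu$, and that the SINR threshold of the relays is at most that of the destination. With equal arrival rates, the stability threshold is the saturated throughput (Theorem 4). With one relay, unequal rates below the throughput of [1] are stable as well (Theorem 5).
4. On the collision channel with saturated users, the relay queues have a product form, even if the relays differ. This gives exactly the throughput that was bounded in [3] (Proposition 1).

The partially saturated systems that we use are the induced chains of Malyshev and Menshikov. Their classification of random walks with bounded jumps reaches three queues; see [11], which also develops quadratic Lyapunov functions. Our use of invariant measures on the boundary of a compact state space is borrowed from stochastic persistence theory [12]. The new step is to use symmetry in place of monotonicity to restrict which queues can grow together.

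The model is given in Section 2 and analyzed in Section 3. Section 4 contains numerical examples, and Section 5 concludes.

## 2. System Model

### 2.1 Network Model

The network has a set $\mathcal U=\{1,\dots,N\}$ of users, a set $\mathcal R$ of $M\ge1$ relays, and a destination $d$. Time is slotted and buffers are unlimited. In each slot, a non-empty user $i$ transmits with probability $q_i\in(0,1)$ and a non-empty relay with probability $q_0\in(0,1)$, independently.

A packet decoded by the destination leaves the network. If a user's packet fails at the destination but is decoded by some silent relays, one of them, chosen uniformly as in [3], takes it into its queue. Any other transmitted packet stays with its sender. Acknowledgements are immediate and reliable, and the relays have no traffic of their own.

New packets join the queue of user $i$ at the end of each slot. Their numbers are i.i.d. and independent of everything else. They have mean $a_i>0$, finite variance, and a positive probability of being zero.

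A node is *saturated* if its queue size is $\infty$. For $B\subseteq\mathcal U\cup\mathcal R$, let $\Sigma_B$ be the Markov chain of queue sizes when exactly the nodes in $B$ are saturated. The bursty network is $\Sigma_\emptyset$, and the network of [1] is $\Sigma_{\mathcal U}$ with $M=1$.

Each of the following can be the only event in a slot: arrivals at a given user, delivery of a packet from a given non-empty node, or transfer of a packet from a given non-empty user to a given relay. A slot can also pass with no event. Hence every $\Sigma_B$ is irreducible and aperiodic. We call it *stable* if it is positive recurrent, and then $\pi_B$ denotes its stationary law.

### 2.2 Physical Layer Model

The power received at $j$ from $i$ is exponential with mean $g(i,j)$, independently over links and slots. Receiver $j$ has noise power $\eta_j>0$ and decodes every packet whose SINR is at least $\gamma_j>0$. If $T$ is the set of transmitters and $j\notin T$, the success probability of link $ij$ is [1]

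$$
P^j_{i/T}=\exp\Big(-\frac{\gamma_j\eta_j}{g(i,j)}\Big)\prod_{k\in T\setminus\{i\}}\Big(1+\gamma_j\frac{g(k,j)}{g(i,j)}\Big)^{-1}.\tag{1}
$$

We do not assume that different packets are decoded independently.

The relays are *identical*, and the index $0$ stands for any one of them. They have a common threshold $\gamma_0$ and noise power $\eta_0$. For every user $i$ and relay $j$, we have $g(i,j)=g(i,0)>0$, $g(j,d)=g(0,d)>0$ and $g(i,d)>0$. The mean power $g(j,j')\ge0$ is the same for all pairs of distinct relays.

The users are called *symmetric* if $q_i$, $g(i,0)$ and $g(i,d)$ do not depend on $i$. Their arrival rates may still differ.

The channel has the following property.

**(P)** For fixed fading, silencing some transmitters does not destroy a successful reception from a remaining transmitter.

Theorems 1–3 use only irreducibility, symmetry and (P). They therefore also hold on the *collision channel*. There, a packet can be decoded only if it is the sole transmission in its slot, and the receivers then decode it independently with given probabilities in $(0,1)$.

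## 3. Analysis

We first describe the queue dynamics and study the relay queues. We then treat bursty traffic, first for two arbitrary users and then for $N$ symmetric users.

### 3.1 Queue dynamics

All the chains $\Sigma_B$ live in the compact space $E=(\mathbb Z_+\cup\{\infty\})^{\mathcal U\cup\mathcal R}$ and obey

$$
Q(t+1)=Q(t)+\xi(t),
$$

where $\xi_l(t)$ is the number of arrivals minus the number of departures at node $l$. Let $v_l(x)=\mathbb E[\xi_l(t)\mid Q(t)=x]$ be the drift of node $l$. We write $\pi(f)$ for the mean of $f$ under $\pi$.

Given the randomness of a slot, $\xi$ depends on $x$ only through the set of non-empty nodes, which is locally constant on $E$. Thus $v_l$ is continuous, and the transition kernel maps continuous functions to continuous functions.

Unless stated otherwise, a chain starts with all its finite queues empty. A *limit law* of $\Sigma_S$ is a weak limit point of $\frac1n\sum_{t<n}\Pr[Q(t)\in\cdot\,]$. One exists by compactness.

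**Lemma 1.**

(a) *If $\Sigma_B$ is stable and $l\notin B$, then $\pi_B(v_l)=0$ and $\pi_B(x_l=0)>0$.*

(b) *Every limit law of $\Sigma_S$ is a mixture $\pi=\sum_{B\supseteq S}w_B\pi_B$, in which $w_B>0$ only if $\Sigma_B$ is stable. For each $l\notin S$,*

$$
\pi(v_l)=\sum_{B\ni l}w_B\,\pi_B(v_l)\ge0.\tag{2}
$$

*Proof.* (a) Under $\pi_B$, the increment of $\min(x_l,L)$ has mean zero. It is bounded in absolute value by $|\xi_l|$ and tends to $\xi_l$ as $L\to\infty$, so $\pi_B(v_l)=0$. The second claim follows from irreducibility.

(b) Applying the kernel to the $n$-th average changes it by $O(1/n)$ in total variation. The kernel preserves continuity, so $\pi$ is invariant. The state spaces of the chains $\Sigma_B$ partition $E$, and no transition leads from one to another. The restriction of $\pi$ to each of them is therefore invariant, which gives the mixture.

The equality in (2) follows from (a). Along the subsequence defining $\pi$, we have $\pi(v_l)=\lim\mathbb E[Q_l(n)]/n\ge0$. ∎

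To prove that $\Sigma_S$ is stable, it is thus enough to show that $w_B=0$ for all $B\ne S$. For instability we use the indistinguishability argument of [7] in the following form.

**Lemma 2.** *Let $S\subsetneq B$. Suppose that, in $\Sigma_B$, the time average of $v_l(Q(t))$ converges almost surely to a positive limit for every $l\in B\setminus S$. Then $\Sigma_S$ is transient. In particular, this holds if $\Sigma_B$ is stable and $\pi_B(v_l)>0$ for all $l\in B\setminus S$.*

*Proof.* The differences $\xi_l(t)-v_l(Q(t))$ are martingale differences of bounded variance, so their time average tends to zero almost surely. Hence $\sum_{t<n}\xi_l(t)\to\infty$ in $\Sigma_B$ for each $l\in B\setminus S$. For some $L$, all these sums stay above $-L$ with positive probability.

Start $\Sigma_S$ with $L$ packets at each node of $B\setminus S$ and drive it with the same randomness. On this event the two chains always have the same non-empty nodes, and the queues in $B\setminus S$ tend to infinity. The last claim follows from the ergodic theorem. ∎

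We also use a standard fact. If the time averages of the expected sizes of all finite queues are bounded, then the chain is stable, and by Fatou's lemma the bounds also hold for the stationary means.

### 3.2 The queues of the relays

Let $T$ contain each node independently with its transmission probability. When all queues are non-empty, the service rate of a relay $j$ is $\mu=\mathbb E[\mathbf 1\{j\in T\}P^d_{j/T}]>0$. Under (1),

$$
\mu=q_0\,e^{-\gamma_d\eta_d/g(0,d)}\Big(1-\frac{q_0\gamma_d}{1+\gamma_d}\Big)^{M-1}\prod_{i=1}^N\Big(1-\frac{q_i\gamma_d\,g(i,d)}{g(0,d)+\gamma_d\,g(i,d)}\Big).\tag{3}
$$

By (P), a non-empty relay is served with probability at least $\mu$ in every state.

Different receivers see independent fading. Summing over the transmitted packets, the arrival rate of a relay when all queues are non-empty is

$$
\lambda_1=\frac1M\,\mathbb E\sum_{i\in T\cap\mathcal U}\big(1-P^d_{i/T}\big)\Big[1-\big(1-P^0_{i/T}\big)^{|\mathcal R\setminus T|}\Big].\tag{4}
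$$

For $M=1$ these are the rates $\mu$ and $\lambda_1$ of [1].

A relay may receive more than $\lambda_1$ while another relay is empty. The next lemma shows that this seldom happens while its own queue is long. Put $G=\sum_{i=1}^Nq_i$ and $b=\mathbb E(1+|T\cap\mathcal U|)^2$.

**Lemma 3.** *In $\Sigma_S$ with $S\subseteq\mathcal U$, any two distinct relays $j,j'$ satisfy*

$$
\frac1n\sum_{t<n}\mathbb E\big[Q_j(t)\mathbf 1\{Q_{j'}(t)=0\}\big]\le\frac b{2\mu}.\tag{5}
$$

*Proof.* If both relays are non-empty, then $v_j=v_{j'}$ by symmetry.

Suppose that $x_j>0=x_{j'}$. Given that $j$ is silent, the two relays have the same mean number of arrivals. If $j$ transmits, it receives nothing, while $\xi_{j'}\ge0$. Relay $j$ transmits successfully with probability at least $\mu$, so $v_j-v_{j'}\le-\mu$.

Finally, $|\xi_j-\xi_{j'}|$ is at most one plus the number of transmitting users. The drift of $(x_j-x_{j'})^2$ is therefore at most

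$$
b-2\mu\big(x_j\mathbf 1\{x_{j'}=0\}+x_{j'}\mathbf 1\{x_j=0\}\big).
$$

The function starts at zero and is non-negative, so summing over $t<n$ gives (5). ∎

**Theorem 1.** *Consider $N$ arbitrary saturated users and $M$ identical relays. The network is transient if $\lambda_1>\mu$. It is stable if $\lambda_1<\mu$, and then the average queue size of each relay satisfies*

$$
\overline Q\le\frac{b\,\big(1+(M-1)G/\mu\big)}{2(\mu-\lambda_1)}.\tag{6}
$$

*Proof.* Transience follows from Lemma 2 with $B=\mathcal U\cup\mathcal R$.

Let $\lambda_1<\mu$. A non-empty relay has drift $\lambda_1-\mu$ when no relay is empty, and drift at most $G-\mu$ otherwise. Hence

$$
x_jv_j(x)\le(\lambda_1-\mu)x_j+G\sum_{j'\ne j}x_j\mathbf 1\{x_{j'}=0\}.
$$

The drift of $x_j^2$ is at most $2x_jv_j(x)+b$. Summing over $t<n$ and using (5), we find that $\frac1n\sum_{t<n}\mathbb E\,Q_j(t)$ is at most the right side of (6). ∎

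Now let only the users in $S\subseteq\mathcal U$ be saturated. We compare $\Sigma_S$ with the *dominant system* $\Sigma_{S\cup\mathcal R}$, in which the relays never empty.

Drive two states $x\le y$ with the same transmission decisions, fading and arrivals. If $x_i=y_i>0$ for a user $i$, then by (P) a departure from $y_i$ implies a departure from $x_i$. If $x_i<y_i$, a single departure cannot reverse the order. So the user queues remain ordered, and if the relays are saturated in $y$, the whole order persists.

It follows that the laws of the dominant system increase stochastically to a limit $\pi^*$, which is its only limit law. Define

$$
\Delta_S=\pi^*(v_j),\qquad j\in\mathcal R.\tag{7}
$$

This is the long-run arrival rate minus the long-run service rate of a relay in the dominant system. In particular, $\Delta_{\mathcal U}=\lambda_1-\mu$.

**Lemma 4.** *Let $S\subseteq\mathcal U$, with arbitrary users. If $\Delta_S<0$, every limit law of $\Sigma_S$ has $w_B=0$ whenever $B$ contains a relay. If $\Delta_S>0$, then $\Sigma_S$ is transient.*

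*Proof.* The sets $\{x_i\ge L\}$ are open and closed, so inequalities between their probabilities pass to weak limits. Letting $L\to\infty$ then compares the probabilities of $\{x_i=\infty\}$.

Let $B\supseteq S\cup\mathcal R$ with $\Sigma_B$ stable. Compare the dominant system with a chain started from $\pi_B$. This gives $\pi^*(x_i=\infty)=0$ for $i\notin B$. So every set of positive weight in $\pi^*$ is contained in every such $B$. In particular, any two sets of positive weight contain each other. Hence $\pi^*=\pi_{B^*}$, where $B^*$ is the smallest such $B$.

Let $\pi$ be a limit law of $\Sigma_S$ and let $w_B>0$. Comparison of $\Sigma_S$ with the dominant system gives $B\subseteq B^*$. By (5),

$$
\pi(x_j\ge L,\ x_{j'}=0)\le\frac b{2\mu L},
$$

so $\pi(x_j=\infty,\ x_{j'}=0)=0$ for distinct relays $j,j'$. By Lemma 1(a), $B$ contains all the relays or none of them. In the first case $B\supseteq B^*$, and so $B=B^*$. For a relay, (2) now reads $w_{B^*}\Delta_S\ge0$. This proves the first claim.

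For the second claim, fix $C\subseteq\mathcal U$. Start the dominant system at time $m$ with its finite queues empty. Let $H_{m,n}$ count the slots in $[m,n)$ in which all users of $C$ are non-empty. By the comparison above,

$$
H_{0,n}\ge H_{0,m}+H_{m,n},\qquad 0\le H_{m,n}\le n-m.
$$

Kingman's theorem [13] states that a stationary superadditive array of this kind, generated by an i.i.d. sequence, satisfies $H_{0,n}/n\to\lim\mathbb E H_{0,n}/n$ almost surely. Here the limit is $\pi^*(x_i>0\text{ for all }i\in C)$.

In the dominant system, $v_j$ is a linear combination of the indicators of these events, by inclusion–exclusion. Its time average therefore tends to $\Delta_S$, and Lemma 2 applies. ∎

### 3.3 Two-user case

Call $B\subseteq\mathcal U$ *admissible* if $\Sigma_B$ is stable. For such a set, let $\theta_i(B)$ be the throughput of user $i\in B$, that is, its departure rate under $\pi_B$. Then $\pi_B(v_i)=a_i-\theta_i(B)$.

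**Theorem 2.** *Consider two arbitrary users and $M$ identical relays, and let $S\subseteq\{1,2\}$.*

(a) *$\Sigma_S$ is stable if $\Delta_S<0$ and every admissible $B\supsetneq S$ has a user $i\in B\setminus S$ with $a_i<\theta_i(B)$.*

(b) *$\Sigma_S$ is transient if $\Delta_S>0$, or if some admissible $B\supsetneq S$ has $a_i>\theta_i(B)$ for all $i\in B\setminus S$.*

*Proof.* Part (b) follows from Lemmas 2 and 4.

For (a), take a limit law. By Lemma 4, only sets of users have positive weight. This settles $S=\{1,2\}$. If $S$ has one element, (2) for the other user gives $w_{\{1,2\}}=0$.

Let $S=\emptyset$. If $\{1,2\}$ is admissible, label the users so that $a_1<\theta_1(\{1,2\})$. User 1 then has negative mean drift in every admissible set that contains it, so (2) gives $w_{\{1\}}=w_{\{1,2\}}=0$. Now (2) for user 2 gives $w_{\{2\}}=0$. ∎

The theorem is applied first to $S=\{1,2\}$, then to the two singletons, and finally to $S=\emptyset$. It decides the stability of the bursty network unless one of the tests gives an equality.

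### 3.4 N-symmetric users

Let the users be symmetric, with transmission probability $q$. Order them so that $a_1\ge\dots\ge a_N$, and put $a_{N+1}=0$. In a given state $x$, all non-empty users have the same departure probability $\sigma(x)>0$.

Write $\Sigma_k$ and $\Delta_k$ for the chain and the quantity (7) when users $1,\dots,k$ are saturated. If $k\ge1$ and $\Sigma_k$ is stable, let $\theta_k$ be the throughput of each saturated user. Call $k$ a *test index* if $\Sigma_k$ is stable and $a_k>a_{k+1}$.

**Theorem 3.** *Consider $N$ symmetric users and $M$ identical relays, and let $0\le k_0\le N$.*

(a) *$\Sigma_{k_0}$ is stable if $\Delta_{k_0}<0$ and $a_k<\theta_k$ for every test index $k>k_0$.*

(b) *$\Sigma_{k_0}$ is transient if $\Delta_{k_0}>0$, or if $a_k>\theta_k$ for some test index $k>k_0$.*

*Proof.* If $a_k>\theta_k$, then $a_i>\theta_k$ for all $i\le k$. So (b) follows from Lemmas 2 and 4.

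For (a), take a limit law. By Lemma 4, only sets of users have positive weight. Suppose that one of them differs from $\{1,\dots,k_0\}$. Let $k>k_0$ be the largest user that belongs to a set of positive weight, and consider any $B\ni k$ with $w_B>0$.

Suppose first that some user $i\notin B$ has $a_i\ge a_k$. In every state of $\Sigma_B$,

$$
v_k(x)-v_i(x)=a_k-a_i-\sigma(x)\mathbf 1\{x_i=0\}.
$$

Lemma 1(a) then gives $\pi_B(v_k)<\pi_B(v_i)=0$.

Otherwise, $B$ contains every user with $a_i\ge a_k$. By the choice of $k$, this forces $B=\{1,\dots,k\}$ and $a_k>a_{k+1}$. So $k$ is a test index, and $\pi_B(v_k)=a_k-\theta_k<0$.

Thus every term of positive weight in (2) is negative for $l=k$, which is a contradiction. ∎

Applying the theorem to $k_0=N,N-1,\dots,0$ decides the stability of the bursty network $\Sigma_0$, unless an equality occurs. With equal arrival rates, the only possible test index is $N$. We next determine the sign of $\Delta_0$ in that case.

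Let $P_d$, $P_0$ and $P_{0d}$ be the success probabilities, without interference, of the user–destination, user–relay and relay–destination links. Put $\beta=g(0,d)/g(i,d)$ and

$$
\tau_d=\frac1{1+\gamma_d},\qquad \tau_0=\frac1{1+\gamma_0},\qquad \kappa=\frac1{1+\beta\gamma_d},\qquad \chi=\frac1{1+\gamma_0\,g(j,j')/g(i,0)},
$$

with $\chi=1$ if $M=1$.

Suppose that $k\ge1$ users are non-empty and $m$ relays transmit. Let $d_{k,m}$ be the probability that a given non-empty user delivers a packet directly. Let $r_{k,m}$ be the probability that it transfers a packet to a relay.

**Lemma 5.** *Let $\gamma_0\le\gamma_d$. For any fixed distribution of $m$, the relayed fraction*

$$
f_k=\frac{\mathbb E\,r_{k,m}}{\mathbb E\,(d_{k,m}+r_{k,m})}
$$

*is non-decreasing in $k$.*

*Proof.* Fix $m$, and let $I\sim\mathrm{Bin}(k-1,q)$ be the number of other transmitting users. By (1), the destination decodes the packet with probability $D_I=P_d\kappa^m\tau_d^I$. Each silent relay decodes it with probability $R_I=P_0\chi^m\tau_0^I$. Hence $d_{k,m}=q\,\mathbb E D_I$ and $r_{k,m}=q\,\mathbb E[D_I\phi(I)]$, where

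$$
\phi(I)=(1-D_I)\cdot\frac{R_I}{D_I}\cdot\sum_{n=0}^{M-m-1}(1-R_I)^n.
$$

All three factors are non-negative and non-decreasing in $I$; for the second we use $\tau_0\ge\tau_d$.

Weighting the law of $I$ by $D_I$ gives the binomial law with parameters $k-1$ and $q\tau_d/(1-q+q\tau_d)$, which increases stochastically with $k$. So $r_{k,m}/d_{k,m}$ is non-decreasing in $k$. Since $d_{k,m}=\kappa^md_{k,0}$, the ratio $\mathbb E\,r_{k,m}/\mathbb E\,d_{k,m}$ is an average of these ratios with weights that do not depend on $k$. ∎

On the collision channel, $f_k$ is constant in $k$, because a user can succeed only when it transmits alone.

**Theorem 4.** *Consider $N$ symmetric users with a common arrival rate $a$, and $M$ identical relays with $\lambda_1<\mu$. Assume either Rayleigh fading with $\gamma_0\le\gamma_d$, or the collision channel. Then the network is stable if $a<\theta_N$ and transient if $a>\theta_N$, where $\theta_N$ is the throughput per user of the saturated network.*

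*Proof.* By Theorem 1, $\Sigma_N$ is stable. By Theorem 3, it suffices to prove that $\Delta_0\le\lambda_1-\mu$.

In the dominant system, $m\sim\mathrm{Bin}(M,q_0)$. Let $\sigma_k=\mathbb E(d_{k,m}+r_{k,m})$, so that $N\sigma_Nf_N=M\lambda_1$.

Suppose that $a>\sigma_N$. By Lemma 2, every $\Sigma_B$ with $\mathcal R\subseteq B\subsetneq\mathcal U\cup\mathcal R$ is transient. So all queues are infinite under $\pi^*$, and $\Delta_0=\lambda_1-\mu$.

Suppose that $a\le\sigma_N$. Let $K$ be the number of non-empty users, and put $\sigma_0=f_0=0$. Applying (2) to $\pi^*$ and summing over the users gives $\pi^*(K\sigma_K)\le Na$. The total arrival rate of the relays is therefore

$$
\pi^*(K\sigma_Kf_K)\le Naf_N\le N\sigma_Nf_N=M\lambda_1.
$$

Each relay is served at rate at least $\mu$, so $\Delta_0\le\lambda_1-\mu$. ∎

For one relay, the threshold is explicit. Write $d_k=d_{k,0}$ and $r_k=r_{k,0}$. Let $s_k$ be the success probability of a relay transmission when $k$ users are non-empty. From (1),

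$$
\begin{aligned}
d_k&=qP_d(1-q+q\tau_d)^{k-1},\\
r_k&=qP_0\big[(1-q+q\tau_0)^{k-1}-P_d(1-q+q\tau_0\tau_d)^{k-1}\big],\\
s_k&=P_{0d}\Big(1-\frac{q\gamma_d}{\beta+\gamma_d}\Big)^k.
\end{aligned}
$$

Define

$$
p=\frac{Nr_N}{Nr_N+s_N},\qquad \theta=(1-p)(d_N+r_N)+p\,\kappa\,d_N.\tag{8}
$$

The condition $\lambda_1<\mu$ is equivalent to $q_0>p$, so $p$ is the threshold $q_{0min}$ of [1]. When it holds, Lemma 1(a) shows that the relay transmits in a fraction $p$ of the slots of $\Sigma_N$. Hence $\theta_N=\theta$, which is the throughput found in [1]. It does not depend on $q_0$.

The next theorem allows unequal arrival rates and bounds the average queue sizes. Let $x_0$ be the relay queue, and put

$$
c=\frac{d_N+r_N-\kappa d_N}{Nr_N+s_N}>0,\qquad h=\frac{(1-p)r_N}{\theta}>0,
$$

$$
V(x)=x_0^2+2hx_0\sum_{i=1}^Nx_i+\frac hc\sum_{i=1}^Nx_i^2,\qquad W=\max_x\mathbb E[V(\xi)\mid Q=x]<\infty.
$$

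**Theorem 5.** *Consider $N$ symmetric users and one relay under Rayleigh fading, with $\gamma_0\le\gamma_d$ and $q_0\ge p$. If $a_i<\theta$ for every $i$, the network is stable and its average queue sizes satisfy*

$$
\sum_{i=1}^N(\theta-a_i)\big(\overline Q_i+c\,\overline Q_0\big)\le\frac{cW}{2h}.\tag{9}
$$

*If $q_0>p$ and $a_i>\theta$ for every $i$, the network is transient.*

*Proof.* Transience follows from Lemma 2 with $B=\mathcal U$. For stability, the definitions give

$$
d_N+r_N-cNr_N=\theta=\kappa d_N+cs_N,\qquad ps_N=hN\theta.\tag{10}
$$

Let $k$ be the number of non-empty users.

Suppose that $x_i>0$. Given that the relay transmits, the mean of $\xi_i+c\xi_0$ is $a_i-\kappa d_k-cs_k\le a_i-\theta$. Given that the relay is silent, this mean is

$$
a_i-(d_k+r_k)\Big(1-ck\,\frac{r_k}{d_k+r_k}\Big).
$$

The first factor is non-increasing in $k$ by (P), and the second by Lemma 5. At $k=N$ both are positive, and their product is $\theta$. Hence

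$$
v_i+cv_0\le-(\theta-a_i)\qquad\text{if }x_i>0.\tag{11}
$$

Suppose that $x_0>0$. Then

$$
v_0+h\sum_{i=1}^Nv_i=h\sum_{i=1}^Na_i-q_0s_k+k\Big[(1-q_0)r_k-h\big((1-q_0)(d_k+r_k)+q_0\kappa d_k\big)\Big],
$$

where the last term is absent if $k=0$. The ratio

$$
\frac{(1-q_0)r_k}{(1-q_0)(d_k+r_k)+q_0\kappa d_k}
$$

is non-decreasing in $k$ by Lemma 5 and non-increasing in $q_0$. It equals $h$ at $k=N$, $q_0=p$. The bracket is therefore non-positive. Also $q_0s_k\ge ps_N$, so (10) gives

$$
v_0+h\sum_{i=1}^Nv_i\le-h\sum_{i=1}^N(\theta-a_i)\qquad\text{if }x_0>0.\tag{12}
$$

Finally,

$$
V(x+\xi)-V(x)=2x_0\Big(\xi_0+h\sum_{i=1}^N\xi_i\Big)+\frac{2h}c\sum_{i=1}^Nx_i(\xi_i+c\xi_0)+V(\xi).
$$

By (11) and (12), the drift of $V$ is at most

$$
W-\frac{2h}c\sum_{i=1}^N(\theta-a_i)(x_i+cx_0).
$$

Since $V\ge0$ on the state space, summing over time proves stability and (9). ∎

### 3.5 Throughput on the collision channel

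On the collision channel, the saturated throughput has a closed form for every $M$. In this subsection neither the users nor the relays need be identical.

Let the users be saturated, and let relay $j$ use transmission probability $p_j\in(0,1)$. Given that all relays are silent, let $\ell_j$ be the probability that relay $j$ stores a packet, and let $\theta_i^0$ be the departure probability of user $i$. Let $u_j$ be the success probability of relay $j$ given that it is the only transmitting relay.

**Proposition 1.** *On the collision channel with saturated users, the network is stable if and only if*

$$
\rho_j=\frac{(1-p_j)\ell_j}{p_ju_j}<1\qquad\text{for all }j\in\mathcal R.
$$

*In that case the stationary relay queues are independent, and the throughput of user $i$ is*

$$
\theta_i^0\prod_{j\in\mathcal R}\frac{u_j}{u_j+\ell_j}.\tag{13}
$$

*Proof.* Let $F(x)=\prod_{j:x_j>0}(1-p_j)$. At most one relay queue changes in a slot. Queue $j$ grows by one with probability $\ell_jF(x)$. If it is non-empty, it shrinks by one with probability $u_jp_jF(x)/(1-p_j)$.

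The measure $F(x)^{-1}\prod_j\rho_j^{x_j}$ therefore satisfies detailed balance. It is a product measure, and it is summable exactly when all $\rho_j<1$. In that case relay $j$ is silent with probability

$$
\frac{1/(1-\rho_j)}{1+\rho_j/\big((1-\rho_j)(1-p_j)\big)}=\frac{u_j}{u_j+\ell_j}.
$$

A user can succeed only when all relays are silent, which gives (13). ∎

For symmetric users and identical relays, the threshold in Theorem 4 is thus

$$
\theta_N=q(1-q)^{N-1}\big[1-(1-P_d)(1-P_0)^M\big]\left(1+\frac{Nq(1-P_d)\big[1-(1-P_0)^M\big]}{M(1-q)P_{0d}}\right)^{-M}.
$$

## 4. Numerical Results

The values in this section are evaluations of the formulas above.

### 4.1 Properties of the queues of the relays

With one relay and saturated users, the stable values of $q_0$ form an interval. This can fail with several relays.

Take one saturated user with $q_1=1/2$, four relays with $g(j,j')=0$, and $\gamma_d=3$. Let $g(1,d)\to0$ and $g(1,0),g(0,d)\to\infty$. Then (3) and (4) give

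$$
4\lambda_1\to\tfrac12(1-q_0^4),\qquad 4\mu\to4q_0\big(1-\tfrac34q_0\big)^3.
$$

| $q_0$ | $4\lambda_1$ | $4\mu$ | Theorem 1 |
|---|---|---|---|
| 1/3 | 0.494 | 0.563 | stable |
| 2/3 | 0.401 | 0.333 | transient |
| 0.99 | 0.020 | 0.068 | stable |

The inequalities are strict, so they persist for parameters close to the limit.

### 4.2 The impact of the number of users

We use the parameters of [1]. The user–destination, user–relay and relay–destination distances are 130 m, 60 m and 80 m. The path loss exponent is 4 and the noise power is $10^{-11}$ W. The users transmit at 1 mW and the single relay at 10 mW. For $\gamma_0=\gamma_d=0.5$ and $q=0.1$, equation (8) gives:

| $N$ | $q_{0min}$ | $\theta$ |
|---|---|---|
| 2 | 0.124 | 0.0811 |
| 10 | 0.364 | 0.0468 |
| 30 | 0.491 | 0.0204 |

By Theorem 4, the last column is the maximum stable common arrival rate for every $q_0\in(q_{0min},1)$. The dominant system alone gives much less. For $N=10$ and $q_0=0.9$, it serves backlogged users at rate only $0.0078$.

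Our last example shows that the network is not monotone. Take $M=1$, $q_0=P_d=1/2$ and $\gamma_0=1$. Let $q,P_0\to1$, $\gamma_d\to0$ and $\beta\gamma_d\to\infty$. Then $d_k\to1/2$, $r_k\to2^{-k}$, $s_k\to1$ and $\kappa\to0$.

The drift of a non-empty relay tends to $(k2^{-k}-1)/2<0$ for each $k$. Near the limit, the networks with $N=4$ and $N=5$ therefore have $\Delta_0<0$ and $\lambda_1<\mu$. By (8),

$$
\theta\to\frac{1/2+2^{-N}}{1+N2^{-N}},
$$

which is $9/20=0.45$ for $N=4$ and $17/37\approx0.459$ for $N=5$.

By Theorem 3, at $a=0.455$ packets per user per slot, the network is transient with four users and stable with five. The fifth user interferes at the relay, so the relay stores fewer packets and blocks fewer direct transmissions.

## 5. Conclusions

We extended the stability condition of [1] from one relay to any number of identical relays that share an MPR channel with the users. We also removed the saturation assumption, obtaining recursive stability conditions for two arbitrary users and for $N$ symmetric users. For symmetric users with equal rates, $\lambda_1<\mu$ and $\gamma_0\le\gamma_d$, the saturated throughput is the exact stability threshold.

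Several questions remain open. Theorems 1–4 do not decide the cases of equality. They also do not cover non-identical relays, or three or more asymmetric bursty users. For several relays under MPR, we have no closed form for the saturated throughput and only a bound on the average queue size.
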